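# THE WORST-CASE SETTLING TIME OF RECURRENT DETECTORS OF STOCHASTIC SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how slowly the coefficients of a recurrent state-space detector can reach their steady values. The signal is stationary and Gauss–Markov, has $m$ state variables, and is observed in white noise at signal-to-noise ratio at most $q$. For fixed $\varepsilon\in(0,1)$ and $m,q\to\infty$, the worst-case number of steps needed to bring the normalized amplification coefficient within $\varepsilon$ of its limit is asymptotic to
$$\frac{m^2}{|\ln(1-\varepsilon)|}\;g\!\left(\frac{\ln q}{m}\right).$$
The function $g$ is given explicitly by complete elliptic integrals, with $g(\kappa)\sim\kappa$ at zero and $g(\infty)=1$. Signals attaining the law are constructed. The upper bound holds for any number of channels and requires no stability margin.

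## INTRODUCTION.

Yuryev [1] proposed recurrent detectors whose amplification and feedback coefficients are built from the innovation covariance of the Kalman filter. For a first-order stationary signal he found that these coefficients settle in two or three steps, with some delay at high correlation. This supports his argument that a pair of constants can replace a matrix of weights. We determine how far the observation extends to signals of higher order.

Classical convergence rates for the Kalman filter depend on its steady-state poles [2] and are not uniform over models. Estimates depending only on the order belong to Turán's theory of power sums [3–6]. For a sum of $m$ exponentials, Denisov and Erdélyi [5,6] place the squared endpoint constant between $m^2$ and $\pi^2m^2/4$. Related results concern optimal polynomial approximants [7] and extrapolation of sparse Fourier sums [8]. These estimates do not restrict the signal power, and the examples of order $m^2$ use coalescing frequencies with unbounded amplitudes.

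Our subject is the dependence on power. We find the worst case with its exact leading constant, uniformly in the signal-to-noise ratio, when the order and the number of observations per state variable are large. To our knowledge this law is new. When $1\ll\ln q\ll m$, the settling time is proportional to $m\ln q$. A time of order $m^2$ requires a fixed number of decibels *per state variable*.

Section 1 treats moderate signal-to-noise ratios by elementary means. Section 2 derives the full law.

# 1. MODERATE SIGNAL-TO-NOISE RATIO.

## 1.1. Problem statement.

Consider a real, zero-mean, stationary Gaussian model
$$\mathbf x(t+1)=\mathbf S\mathbf x(t)+\mathbf w(t),\qquad \mathbf z(t)=\mathbf H\mathbf x(t)+\mathbf n(t),\qquad t\in\mathbb Z. \tag{1.1.1}$$
The state has dimension $m$, and the observation has any dimension $n_o$. The white noise $\mathbf w(t)$ is independent of the states up to time $t$ and may be degenerate. The white noise $\mathbf n$ is independent of $\mathbf x$ and is normalized to have covariance $\mathbf I$. We assume $\mathbb E|\mathbf H\mathbf x(t)|^2\le q$.

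Let $\mathbf R_l$ be the conditional covariance of $\mathbf z(l)$ given $\mathbf z(1),\dots,\mathbf z(l-1)$. It decreases to a limit $\mathbf R_\infty\ge\mathbf I$. The amplification coefficient of algorithm (1.1.26) in [1] is
$$\mathbf W(l)=\mathbf I-\mathbf R_l^{-1}.$$
For invertible $\mathbf H$, the feedback coefficient is $(\mathbf I-\mathbf W(l))\mathbf H\mathbf S\mathbf H^{-1}$. Put
$$\delta_l=\ln\lambda_{\max}(\mathbf R_\infty^{-1}\mathbf R_l),\qquad D(m,q,l)=\sup\delta_l,$$
where the supremum is over all these models. Then
$$\|\mathbf W(l)-\mathbf W(\infty)\|\le 1-e^{-\delta_l}, \tag{1.1.2}$$
with equality if $\mathbf R_\infty=\mathbf I$. Both sides are nonincreasing in $l$.

The *settling time* $T(m,q,\varepsilon)$ is the least $l$ for which the left side of (1.1.2) is at most $\varepsilon$ in every model. The problem is to find $D$ and $T$.

## 1.2. Reduction to a regression.

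Let $\hat{\mathbf x}(t)$ be the prediction of $\mathbf x(t)$ from all observations before time $t$. The innovations $\mathbf z(t)-\mathbf H\hat{\mathbf x}(t)$ are white with covariance $\mathbf R_\infty$. By stationarity, there is a constant matrix $\mathbf K$ such that
$$\hat{\mathbf x}(t+1)=\mathbf A\hat{\mathbf x}(t)+\mathbf K\mathbf z(t),\qquad \mathbf A=\mathbf S-\mathbf K\mathbf H.$$
Write $\hat{\mathbf x}(0)=\mathbf\Pi^{1/2}\mathbf v$ with $\mathbf v$ standard normal, and put $\mathbf U_t=\mathbf R_\infty^{-1/2}\mathbf H\mathbf A^t\mathbf\Pi^{1/2}$. For $t\ge0$,
$$\mathbf R_\infty^{-1/2}\Big[\mathbf z(t)-\sum_{0\le j<t}\mathbf H\mathbf A^{t-1-j}\mathbf K\mathbf z(j)\Big]=\mathbf U_t\mathbf v+\mathbf e(t), \tag{1.2.1}$$
where $\mathbf e$ is standard white noise independent of $\mathbf v$.

For $0\le t<n$, the left sides form a vector $\mathbf M\mathbf Z$. Here $\mathbf Z$ collects the observations, and $\mathbf M$ is invertible and block lower triangular. Given the observations at negative times, $\mathbf M\mathbf Z$ has covariance $\mathbf I$, while $\mathbf Z$ has covariance at least $\mathbf I$. Hence $\|\mathbf M\|\le1$, and
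$$nn_o+\sum_{t<n}\|\mathbf U_t\|_F^2=\mathbb E|\mathbf M\mathbf Z|^2\le \mathbb E|\mathbf Z|^2\le n(n_o+q).$$
Thus
$$\sum_{0\le t<n}\|\mathbf U_t\|_F^2\le nq\qquad(n\ge1). \tag{1.2.2}$$

Gaussian conditioning in (1.2.1) gives
$$\mathbf R_\infty^{-1/2}\mathbf R_{N+1}\mathbf R_\infty^{-1/2}=\mathbf I+\mathbf U_N\Big(\mathbf I+\sum_{t<N}\mathbf U_t^T\mathbf U_t\Big)^{-1}\mathbf U_N^T. \tag{1.2.3}$$
The determinants telescope, as is usual in recursive regression. By monotonicity of $\delta_l$, the arithmetic–geometric mean inequality and (1.2.2),
$$l\delta_l\le\sum_{j=1}^l\ln\det(\mathbf R_\infty^{-1}\mathbf R_j)=\ln\det\Big(\mathbf I+\sum_{t<l}\mathbf U_t^T\mathbf U_t\Big)\le m\ln\Big(1+\frac{lq}m\Big). \tag{1.2.4}$$

## 1.3. Signals consisting of tones.

Let $\omega_1,\dots,\omega_m\in(-\pi,\pi)$ be distinct frequencies forming a set symmetric about zero. The corresponding *tone signal* is scalar and has covariance function $(q/m)\sum_j e^{i\omega_jt}$. It has a realization (1.1.1) with $\mathbf w=0$ and with $\mathbf S$ orthogonal, having eigenvalues $e^{i\omega_j}$. The covariance determinant $\Delta_n=R_1\cdots R_n$ is at most $(1+nq/m)^m$, so $R_\infty=1$.

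We show that equally spaced tones asymptotically attain (1.2.4) when
$$m\to\infty,\qquad l\ge m,\qquad \ln(1+lq/m)=o(m). \tag{1.3.1}$$
Fix $c\in(0,1)$ and put
$$L=\lceil(1+c)l\rceil,\qquad \omega_j=\frac{2\pi}L\Big(j-\frac{m+1}2\Big),\qquad \gamma=\frac{Lq}m.$$
Let $V_n$ have entries $L^{-1/2}e^{i\omega_jt}$, where $0\le t<n$ and $1\le j\le m$. Then $\Delta_n=\det(I+\gamma V_n^*V_n)$ and $V_L^*V_L=I$. If $\mu_j\in[0,1]$ are the eigenvalues of $V_l^*V_l$, then
$$(L-l)\ln R_l\ge\ln\frac{\Delta_L}{\Delta_l}=\sum_{j=1}^m\ln\frac{1+\gamma}{1+\gamma\mu_j}. \tag{1.3.2}$$

We need an exponential form of the eigenvalue concentration familiar from [9]. For a unit vector $v$, put $p(z)=\sum_jv_jz^{j-1}$, so that
$$|V_lv|^2=L^{-1}\sum_{t<l}|p(e^{2\pi it/L})|^2.$$
The sample points lie on an arc of length $2\pi l/L$.

Fix $\eta\in(0,c/16)$ and set $r=\lceil\eta m\rceil$, $M=m+r$. Require $p$ to vanish at every $M$-th root of unity within angular distance $2\pi\eta$ of that arc. This imposes at most $m(l/L+4\eta)+O(1)$ linear conditions.

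For $\zeta$ on the arc, the polynomial $p(z)\big((1+z\bar\zeta)/2\big)^r$ has degree less than $M$. Its modulus at every $M$-th root of unity is at most $\sqrt m\cos^r\pi\eta$. Interpolating at these roots gives
$$|p(\zeta)|\le M\sqrt m\cos^r\pi\eta.$$
So at least $m(1-l/L-4\eta)-O(1)$ eigenvalues are at most $\mu=M^2m\cos^{2r}\pi\eta$.

By (1.3.1),
$$\ln(1+\gamma\mu)\le\mu(1+\gamma)\ln(1+\gamma)=o(\ln(1+\gamma)).$$
All terms in (1.3.2) are nonnegative, and $1-l/L\ge c/2$. Therefore
$$\ln R_l\ge\Big(1-\frac{8\eta}c-o(1)\Big)\frac mL\ln\Big(1+\frac{lq}m\Big).$$
It remains to let $\eta\to0$ and then $c\to0$.

## 1.4. Summary.

**Theorem 1.** *For all $m,l\ge1$ and $q>0$,*
$$D(m,q,l)\le\frac ml\ln\Big(1+\frac{lq}m\Big).$$
*Under (1.3.1) the ratio of the two sides tends to one, even if the supremum is restricted to tone signals.*

# 2. ARBITRARY SIGNAL-TO-NOISE RATIO.

## 2.1. Problem statement.

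We now let $m\to\infty$ and $l/m\to\infty$, with no restriction on $q$. Let $K(k)$ and $E(k)$ be the complete elliptic integrals of modulus $k\in(0,1)$, and put $k'=\sqrt{1-k^2}$. Define $g$ by
$$\kappa=\pi\,\frac{K(k)-E(k)}{E(k')},\qquad g(\kappa)=\left(\frac{\pi k}{2E(k')}\right)^2. \tag{2.1.1}$$
The formulas
$$\frac{E(k')}k=\int_0^{\pi/2}\sqrt{k^{-2}\cos^2\theta+\sin^2\theta}\,d\theta,\qquad \frac{K(k)-E(k)}k=\int_0^{\pi/2}\frac{k\sin^2\theta\,d\theta}{\sqrt{1-k^2\sin^2\theta}}$$
show that both expressions in (2.1.1) increase with $k$. Thus $g$ is an increasing continuous map of $(0,\infty)$ onto $(0,1)$. Both expressions are asymptotic to $\pi^2k^2/4$ as $k\to0$, so $g(\kappa)\sim\kappa$ at zero.

We shall prove that $D(m,q,l)\sim m^2g(\kappa)/l$, where $\kappa=m^{-1}\ln(1+lq/m)$.

## 2.2. An extremal problem for a potential.

For a positive measure $\nu$ on $(0,\infty)$, write
$$G(t,\xi)=\ln\left|\frac{t+\xi}{t-\xi}\right|,\qquad G^\nu(t)=\int G(t,\xi)\,d\nu(\xi).$$
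Given $\kappa$, put $\beta=\pi/E(k')$ and $\alpha=k'\beta$, so that $0<\alpha<\beta<\pi$. Define
$$\Phi(\zeta)=\sqrt{\frac{\zeta^2-\beta^2}{\zeta^2-\alpha^2}},\qquad d\nu_\kappa=\frac1\pi\sqrt{\frac{\beta^2-\xi^2}{\xi^2-\alpha^2}}\,d\xi\quad(\alpha<\xi<\beta).$$
The function $\Phi$ has cuts $\pm[\alpha,\beta]$ and tends to 1 at infinity. It is positive on the rest of the real axis and has imaginary boundary values on the cuts. Cauchy's formula gives
$$\Phi(\zeta)=1+\int\Big(\frac1{\xi-\zeta}+\frac1{\xi+\zeta}\Big)d\nu_\kappa(\xi). \tag{2.2.1}$$
We have
$$\int_0^\alpha\Phi\,d\xi=\pi,\qquad \int d\nu_\kappa=\frac\kappa\pi,\qquad \int\xi\,d\nu_\kappa=\frac{\beta^2-\alpha^2}4=g(\kappa). \tag{2.2.2}$$
The first two identities follow from the substitutions $\xi=\alpha\sin\theta$ and $\xi^2=\beta^2(1-k^2\sin^2\theta)$. The third follows by expanding (2.2.1) at infinity. Integration of (2.2.1) also gives
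$$t+G^{\nu_\kappa}(t)=\int_0^t\operatorname{Re}\Phi\,d\xi\ge\pi\qquad(t\ge\alpha). \tag{2.2.3}$$

**Lemma.** *If $\nu$ has mass at most $\kappa/\pi$, and $t+G^\nu(t)\le\pi$ for $\nu$-almost every $t$, then $\int\xi\,d\nu\le g(\kappa)$.*

*Proof.* We compare integrated distribution functions, as in the star-function method [10]. Put
$$Z(t)=\int\min(\xi,t)\,d(\nu-\nu_\kappa)(\xi),\qquad t\ge0.$$
Then $Z\le0$ on $[0,\alpha]$, and $Z$ is constant on $[\pi,\infty)$. Suppose this constant is positive, and let $t_0>\alpha$ be the smallest point at which $Z$ attains its maximum.

The point $t_0$ belongs to the support of $\nu$. Otherwise $Z$ would be convex near $t_0$, hence constant there, contrary to the choice of $t_0$. Lower semicontinuity and (2.2.3) now give
$$G^\nu(t_0)\le\pi-t_0\le G^{\nu_\kappa}(t_0).$$

Extend $Z$ to an odd function. We have
$$G(t_0,\xi)=\int_0^\infty\big[(u-|t_0-\xi|)_+-(u-t_0-\xi)_+\big]\frac{du}{u^2}.$$
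The bracket is nonnegative. It is minus the second difference, at $t_0$ with step $u$, of the odd extension of $\min(\xi,\cdot)$. Applying Tonelli's theorem to each measure, we obtain
$$\begin{aligned}G^\nu(t_0)-G^{\nu_\kappa}(t_0)&=\int_0^\infty\left[\frac{Z(t_0)-Z(t)}{(t-t_0)^2}+\frac{Z(t_0)+Z(t)}{(t+t_0)^2}\right]dt\\&\ge\int_0^\infty\frac{2Z(t_0)}{(t+t_0)^2}\,dt>0.\end{aligned}$$
This is a contradiction. ∎

## 2.3. Synthesis of the slowest signals.

Fix $\kappa\in(0,\infty)$. In this subsection $m$ is large, and constants depend only on $\kappa$.

### 2.3.1. Choice of frequencies.

By (2.2.2), $d\sigma=\Phi(\xi)\,d\xi/2\pi$ is a probability measure on $[-\alpha,\alpha]$. Let $\xi_j$ be its quantile of order $(j-\frac12)/m$. For $l>m$, take the tone signal with frequencies
$$\omega_j=m\xi_j/l,\qquad j=1,\dots,m. \tag{2.3.1}$$

Put $Q(\zeta)=\prod_j(\zeta-\xi_j)$ and $p(\zeta)=\int\ln|\zeta-\xi|\,d\sigma(\xi)$. An interval of length $s$ has $\sigma$-mass $O(\sqrt s)$. The nodes are therefore at least $2s_m$ apart, where $s_m=cm^{-2}$ with a suitable $c>0$. Uniformly for real $t$,
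$$\sum_j\ln\max(|t-\xi_j|,s_m)=mp(t)+O(\ln m). \tag{2.3.2}$$
Indeed, the empirical distribution function of the nodes is within $1/m$ of that of $\sigma$, and the truncated logarithm has variation $O(\ln m)$ on $[-\alpha,\alpha]$. Truncation changes its $\sigma$-integral by $O(\sqrt{s_m})=O(1/m)$.

### 2.3.2. An interpolation estimate.

Suppose that an entire function $F$ satisfies
$$|F(\zeta)|\le e^{m|\operatorname{Im}\zeta|/2},\qquad |F(\xi_j)|\le e^{-\kappa m/2}\quad(1\le j\le m). \tag{2.3.3}$$
We claim that
$$\int_{-\beta}^\beta\ln|F(t)|\,dt\le-\pi m\,g(\kappa)+O(\ln m). \tag{2.3.4}$$

Define $u(\zeta)=\frac12\operatorname{Im}\int_\beta^\zeta\Phi$ in the upper half-plane, and extend it by $u(\bar\zeta)=u(\zeta)$. This function is continuous, and $u-|\operatorname{Im}\zeta|/2$ is bounded. On the real axis,
$$u(t)=-\frac\pi2\,\nu_\kappa\big((|t|,\infty)\big).$$
Hence $u=-\kappa/2$ on $[-\alpha,\alpha]$, $u=0$ outside $(-\beta,\beta)$, and $\int u\,dt=-\pi g(\kappa)$.

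The jump of the normal derivative shows that the Riesz measure of $u$ is $\operatorname{Re}\Phi\,dt/2\pi$. So $u-p$ is harmonic in the simply connected domain
$$\Omega=\mathbb C\setminus\{t\in\mathbb R:|t|\ge\beta\}.$$
Write $u-p=\operatorname{Re}\Psi$ with $\Psi$ analytic in $\Omega$.

The meromorphic function $Fe^{-m\Psi}/Q$ is bounded near infinity. By (2.3.2) and (2.3.3), its boundary values and its residues have modulus at most $m^{O(1)}$. Subtract its principal parts and apply the maximum principle for bounded analytic functions. For $-\beta<t<\beta$, this gives
$$|F(t)|\le m^{O(1)}e^{m(u(t)-p(t))}\Big(|Q(t)|+\sum_j\Big|\frac{Q(t)}{t-\xi_j}\Big|\Big)\le m^{O(1)}e^{mu(t)},$$
where the last step uses (2.3.2) again. Integration proves (2.3.4).

### 2.3.3. The prediction error.

Let $P$ be the optimal monic prediction polynomial of degree $l-1$ for the signal (2.3.1) in noise. With norms taken in $L^2(d\theta/2\pi)$,
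$$R:=R_l=\|P\|^2+\frac qm\sum_j|P(e^{i\omega_j})|^2,\qquad \|P\|^2\ge1.$$
Assume $1+lq/m\ge e^{\kappa m}$, and suppose first that $\ln R\le m^2/l$. Then $R-1\le Rm^2/l$. Consequently
$$|P(e^{i\theta})|\le1+\sqrt{l(R-1)}\le2m\sqrt R,\qquad |P(e^{i\omega_j})|\le2m\sqrt R\,e^{-\kappa m/2}.$$
By the maximum principle inside and outside the unit circle, the function
$$F(\zeta)=\frac{e^{-im\zeta/2}P(e^{im\zeta/l})}{2m\sqrt R}$$
satisfies (2.3.3).

Integrate $\ln(|P|^2/R)$ against $d\theta/2\pi$. By (2.3.4), the arc $|\theta|<\beta m/l$ contributes at most $-m^2g(\kappa)/l+O(m\ln m/l)$. Since $\ln x\le x-1$ and $\|P\|^2\le R$, its complement contributes at most $\beta m/(\pi l)$. By Jensen's formula the whole integral is at least $-\ln R$. Thus
$$\delta_l\ge\frac{m^2}l\Big(g(\kappa)-O\Big(\frac{\ln m}m\Big)\Big)\qquad\text{if } l>m\text{ and } 1+\frac{lq}m\ge e^{\kappa m}. \tag{2.3.5}$$
If $\ln R>m^2/l$, the same conclusion follows from $g<1$.

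## 2.4. Analysis of an arbitrary signal.

Take any model of Section 1.1 and put $N=l-1$. In this subsection all error terms are uniform in $q$ and in the model, as $m\to\infty$ and $l/m\to\infty$.

### 2.4.1. Passage to a scalar problem.

Put $\rho^2=1-1/(mN)$ and $\gamma=\max(1,mNq)$. By (1.2.3), there are unit vectors $u,v$ with
$$e^{\delta_l}-1=\frac{|u^T\mathbf U_Nv|^2}{1+\sum_{t<N}|\mathbf U_tv|^2}.$$
Set $h_t=\rho^tu^T\mathbf U_tv$ and $h(z)=\sum_{t\ge0}h_tz^t$. Summation by parts in (1.2.2) gives $\|h\|^2\le q/(1-\rho^2)\le\gamma$.

The function $h$ has denominator $\det(\mathbf I-\rho z\mathbf A)$ and numerator of degree less than $m$. By (1.2.2), it is analytic in $|z|<1/\rho$. After cancelling the removable poles, we see that it belongs to
$$\mathcal K=\Big\{\frac{p(z)}{\prod_{j=1}^m(1-\mu_jz)}:\deg p<m\Big\}$$
for some $|\mu_j|\le\rho$. This is the space $H^2\ominus BH^2$, where $H^2$ is the Hardy space and
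$$B(z)=\prod_{j=1}^m\frac{z-\bar\mu_j}{1-\mu_jz}.$$
On the unit circle, $|B'|\le4m^2N$ and $\int|B'|\,d\theta=2\pi m$.

For $n\ge0$, define
$$J_n=\sup_{0\ne h\in\mathcal K}\frac{|h_n|^2}{\gamma^{-1}\|h\|^2+\sum_{t<n}|h_t|^2},\qquad d_n=\ln(1+J_n).$$
We have $e^{\delta_l}-1\le\rho^{-2N}J_N$ and $\rho^{2N}\ge1-1/m$. By Bernoulli's inequality,
$$\delta_l\le\frac m{m-1}\,d_N. \tag{2.4.1}$$

A rough estimate follows by the standard product construction [5,6]. Halász [3] proved that for each $r\ge1$ there is a monic polynomial $Q_r$ of degree $r$ with $Q_r(1)=0$ and $|Q_r|\le e^{2/r}$ on the circle; see also [4]. For $n\ge m$ and $r=\lfloor n/m\rfloor$, take
$$P(z)=z^{n-mr}\prod_j\mu_j^rQ_r(z/\mu_j),$$
where a factor with $\mu_j=0$ means $z^r$. This polynomial is monic and divisible by $\prod_j(z-\mu_j)$. By the maximum principle, $\|P\|^2\le e^{4m/r}$.

Its coefficients satisfy $\sum_tP_th_t=0$ for every $h\in\mathcal K$. The Cauchy–Schwarz inequality gives $1+J_n\le\|P\|^2$, and so
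$$d_n\le16m^2/N\qquad(n\ge N/2). \tag{2.4.2}$$

### 2.4.2. A recursion.

We represent $d_n$ as the integral of a nonnegative function, using the classical constructions of Schur and of Adamyan, Arov and Krein [11,12].

Let $H^2_-=L^2\ominus H^2$, with orthogonal projection $P_-$. Put
$$s=\sqrt{\frac\gamma{1+\gamma}},\qquad \varphi_n=sz^n\bar B,\qquad \Gamma_nu=P_-(\varphi_nu)\quad(u\in H^2).$$
Since $\|\Gamma_n\|\le s<1$, we may define
$$a_n=(I-\Gamma_n^*\Gamma_n)^{-1}1,\qquad b_n=\bar z\,\overline{\Gamma_na_n}.$$

The map $u\mapsto h=\bar z\,\overline{P_-(\bar Bu)}$ vanishes on $BH^2$. On $\mathcal K$ it is the antilinear isometry $u\mapsto B\bar z\bar u$ of $\mathcal K$ onto itself. The coefficient of $z^{-1-j}$ in $\Gamma_nu$ is $s\bar h_{n+j}$. Since $\mathcal K$ is invariant under the backward shift and contains the range of $\Gamma_n^*$, both $b_n$ and $a_n-1$ lie in $\mathcal K$.

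The Hankel matrix of $\Gamma_n$ is symmetric. Hence $(I-\Gamma_n^*\Gamma_n)^{-1}$ has the same first diagonal entry as
$$(I-\Gamma_n\Gamma_n^*)^{-1}=I+\Gamma_n(I-\Gamma_n^*\Gamma_n)^{-1}\Gamma_n^*.$$
It follows that
$$a_n(0)=1+\sup_{0\ne h\in\mathcal K}\frac{s^2|h_n|^2}{\|h\|^2-s^2\sum_{t\ge n}|h_t|^2}=1+J_n.$$

The pair $a_n,b_n\in H^2$ is uniquely determined by the conditions
$$X:=\varphi_na_n-\bar z\bar b_n\in H^2,\qquad Y:=a_n-1-\bar\varphi_n\bar z\bar b_n\in H^2_-.$$
With $c_n=b_n(0)/a_n(0)$, we obtain
$$a_{n+1}=a_n-\bar c_nb_n,\qquad zb_{n+1}=b_n-c_na_n. \tag{2.4.3}$$
Indeed, for this pair the two expressions at index $n+1$ are $zX+\bar c_n(1+\bar Y)\in H^2$ and $Y+\bar c_n\bar z\bar X\in H^2_-$.

Step (2.4.3) multiplies $a_n(0)$ by $1-|c_n|^2$. So $|c_n|<1$ and $d_n$ is nonincreasing. On the circle, the step multiplies $|a_n|^2-|b_n|^2$ by the same factor. As $n\to\infty$ we have $\|\Gamma_n\|\to0$, so $a_n\to1$ and $b_n\to0$. The convergence is uniform on the closed disc because $\mathcal K$ is finite-dimensional. Therefore
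$$|a_n|^2-|b_n|^2=a_n(0)\qquad(|z|=1).$$
By Rouché's theorem all the $a_n$ have the same number of zeros in the disc, and this number is zero.

Consequently $f_n=b_n/a_n$ is rational of degree at most $m$, analytic on the closed disc, and of modulus less than 1 there. On the circle put
$$y_n=-\tfrac12\ln(1-|f_n|^2)=\ln|a_n|-\tfrac12d_n\ge0.$$
The mean value property gives
$$d_n=\frac1\pi\int_0^{2\pi}y_n\,d\theta. \tag{2.4.4}$$

### 2.4.3. Small values of the integrand.

By (2.4.3), $f_n$ has Schur parameters $c_n,c_{n+1},\dots$. Let $\tilde f$ have the same first $r$ parameters, followed by zeros. We use two standard facts about Schur's algorithm [11]. The functions $f_n$ and $\tilde f$ have the same first $r$ Taylor coefficients, and
$$-\int\ln(1-|\tilde f|^2)\frac{d\theta}{2\pi}=-\sum_{j=n}^{n+r-1}\ln(1-|c_j|^2)=d_n-d_{n+r}.$$
The left side is at least $\|\tilde f\|^2$. Also, the area formula gives $\sum_tt|\hat f_n(t)|^2\le m$. Hence
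$$\|f_n\|^2\le d_n-d_{n+r}+m/r.$$

Take $r=\lceil Nm^{-2/3}\rceil$ and average over $n=N-jr$, where $1\le j\le\lceil m^{1/3}\rceil$. The differences telescope. By (2.4.2), some $n\le N$ with $n=(1-o(1))N$ satisfies
$$\|f_n\|^2\le17m^{5/3}/N.$$
Fix this $n$, and omit it from $a,b,f,y,\varphi,\Gamma$.

Set $y_*=\ln(30m^3)$. Since $\min(y,y_*)\le(y_*+\frac12)(1-e^{-2y})$, we have
$$\frac1\pi\int\min(y,y_*)\,d\theta\le(2y_*+1)\|f\|^2=o(m^2/l). \tag{2.4.5}$$

### 2.4.4. Large values of the integrand.

Put $w=\Gamma a=\bar z\bar b$ and $e=\varphi(a-1)-w$. From $a-1=\Gamma^*w$ we get
$$\langle\varphi(a-1),w\rangle=\|a-1\|^2,\qquad \|w\|^2=\|a-1\|^2+J_n.$$
Thus
$$\|e\|^2+\frac{\|a-1\|^2}{1+\gamma}=J_n\le d_n\,a(0)\le\frac{16m^2}N\,a(0).$$

For a finite Blaschke product $\Theta$, the reproducing kernel of $H^2\ominus\Theta H^2$ has diagonal $|\Theta'|$ on the circle. Every $h$ in that space therefore satisfies $|h|^2\le|\Theta'|\,\|h\|^2$ there. Apply this to $a-1$ with $\Theta=B$, and to $Be\in z^n\mathcal K+\mathcal K$ with $\Theta=z^nB$. We obtain
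$$|a-1|^2\le64m^4(1+\gamma)a(0),\qquad |e|^2\le80m^4a(0).$$
Since $a(0)\ge1$, $s^2\ge\frac12$ and $\varphi a-w=\varphi+e$, it follows that
$$y\le y_*+\tfrac12\ln(1+\gamma),\qquad \Big|\frac w{\varphi a}-1\Big|\le15m^2\exp(-y). \tag{2.4.6}$$

Where $y\ge y_*$, the principal argument $\eta$ of
$$\frac w{\varphi a}=\frac{\bar z^{\,n+1}B\bar f\,\bar a}{s\,a}$$
thus satisfies $|\eta|\le1/m$. Differentiating in $\theta$ gives
$$n+1+2\Lambda y=|B'|-(\arg f)'-\eta'. \tag{2.4.7}$$
Here $\Lambda y=(\arg a)'$ is the outward normal derivative of the harmonic extension of $y$:
$$\Lambda y(\theta)=\frac1\pi\,\mathrm{p.v.}\!\int_0^{2\pi}\frac{y(\theta)-y(\theta')}{4\sin^2\frac{\theta-\theta'}2}\,d\theta'.$$

Let $t>y_*$ be a regular value of $y$, and put $A_t=\{y>t\}$. This set has the form $\{|f|>c\}$. It has at most $2m$ endpoints, since $f$ has degree at most $m$. So $|\int_{A_t}\eta'\,d\theta|\le2$.

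Moreover, $\int_{A_t}(\arg f)'\,d\theta\ge0$. By the Cauchy–Riemann equations, this integral is the derivative at $r=1$ of
$$\int_0^{2\pi}\ln\max(|f(re^{i\theta})|,c)\,d\theta,$$
which is nondecreasing in $r$ by subharmonicity. Integration of (2.4.7) now yields the main inequality:
$$n|A_t|+2\int_{A_t}\Lambda y\,d\theta\le2\pi m+2\qquad\text{for almost every }t>y_*. \tag{2.4.8}$$

### 2.4.5. Symmetrization.

Put $\lambda(t)=|A_t|/2$. Antisymmetry and the layer-cake formula give
$$\int_{A_t}\Lambda y\,d\theta=\frac1\pi\int_0^\infty dt'\int_{A_{\max(t,t')}}\int_{A_{\min(t,t')}^c}\frac{d\theta'\,d\theta}{4\sin^2\frac{\theta-\theta'}2}. \tag{2.4.9}$$
This is nonnegative, so (2.4.8) implies $\lambda(t)\le(\pi m+1)/n=o(1)$ for $t>y_*$.

We use the rearrangement inequality on the circle [10]. For a bounded kernel that is nonincreasing in arc distance, its integral over $A\times A'$ does not decrease when $A,A'$ are replaced by concentric arcs of the same lengths. Its integral over $A\times(A')^c$ therefore does not increase. Truncation and monotone convergence extend the latter statement to the kernel in (2.4.9).

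Evaluating the integral for concentric arcs, we see that for $y_*<t,t'<\max y$ the inner double integral is at least
$$2\ln\left|\frac{\sin\frac12(\lambda(t)+\lambda(t'))}{\sin\frac12(\lambda(t)-\lambda(t'))}\right|=2G(\xi(t),\xi(t')),\qquad \xi(t)=2n\tan\frac{\lambda(t)}2.$$
Note that $n\lambda\le\xi\le(1+o(1))n\lambda$.

Let $\nu$ be the image under $\xi$ of the measure $(2/\pi)\,dt$ on $(y_*,\max y)$, with $\nu=0$ if this interval is empty. By (2.4.6), its mass is at most $\pi^{-1}\ln(1+\gamma)$. By (2.4.8) and (2.4.9),
$$\xi+G^\nu(\xi)\le\pi m'\qquad\nu\text{-almost everywhere},$$
where $m\le m'=(1+o(1))m$. Divide both the variable and the measure by $m'$ and apply the Lemma. This gives
$$\frac1\pi\int(y-y_*)_+\,d\theta=\frac2\pi\int_{y_*}^\infty\lambda(t)\,dt\le\frac1n\int\xi\,d\nu\le\frac{m'^2}n\,g\Big(\frac{\ln(1+\gamma)}{m'}\Big).$$

Finally, $1+\gamma\le2m^2(1+lq/m)$, the function $g$ is uniformly continuous, and $d_N\le d_n$. Combining the last estimate with (2.4.1), (2.4.4) and (2.4.5), we conclude that
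$$\delta_l\le\frac{m^2}l\left[g\Big(\frac1m\ln\Big(1+\frac{lq}m\Big)\Big)+o(1)\right]. \tag{2.4.10}$$

## 2.5. Summary.

**Theorem 2.** *For the stationary models of Section 1.1, as $m\to\infty$ and $l/m\to\infty$,*
$$D(m,q,l)=(1+o(1))\,\frac{m^2}l\;g\!\left(\frac1m\ln\Big(1+\frac{lq}m\Big)\right)$$
*uniformly in $q>0$. The same holds when the supremum is restricted to tone signals.*

*Proof.* It suffices to consider sequences along which the argument of $g$ has a limit in $[0,\infty]$. If the limit is zero, use Theorem 1 and $g(\kappa)\sim\kappa$. Otherwise (2.4.10) gives the upper bound. For the lower bound, apply (2.3.5) with any fixed $\kappa$ below the limit, and then let $\kappa$ increase to the limit. ∎

**Corollary.** *Fix $\varepsilon\in(0,1)$ and put $\tilde\varepsilon=-\ln(1-\varepsilon)$.*

*(a) If $m\to\infty$ and $q\to\infty$, at any relative rate, then*
$$T(m,q,\varepsilon)\sim\frac{m^2}{\tilde\varepsilon}\,g\Big(\frac{\ln q}m\Big).$$

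*(b) If $q$ is fixed and $\varepsilon<q/(1+q)$, then $T(m,q,\varepsilon)/m$ tends, as $m\to\infty$, to the root $\tau>1$ of $\ln(1+\tau q)=\tilde\varepsilon\tau$.*

*Proof.* In (a), let $l$ be $c$ times the stated expression, rounded up, with $c>0$ fixed. Then $l/m$ has the order of $\min(m,\ln q)$. Hence $l/m\to\infty$ and $\ln(1+lq/m)\sim\ln q$. The ratio $g(\kappa)/\min(\kappa,1)$ extends to a positive continuous function on $[0,\infty]$, so Theorem 2 gives $D\to\tilde\varepsilon/c$.

For $c>1$, inequality (1.1.2) shows that eventually $T\le l$. For $c<1$, its equality case for tone signals shows that eventually $T>l$. Part (b) follows in the same way from Theorem 1. ∎

## 2.6. Brief discussion.

The lower bounds persist for strictly stable models with $\mathbf H=\mathbf I$, so the quasi-inverse used in [1] plays no part in them. Start from a tone model with state covariance $\mathbf I$. Replace $\mathbf S$ by $r\mathbf S$, with $r<1$, and add driving noise of covariance $(1-r^2)\mathbf I$. Append $m-1$ small rows to make $\mathbf H$ invertible, and rescale it to preserve the power.

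Each $\mathbf R_n$ depends continuously on these perturbations. Since $\mathbf I\le\mathbf R_\infty\le\mathbf R_n$ for every $n$, the matrix $\mathbf R_\infty$ tends to $\mathbf I$ as they vanish. Both sides of (1.1.2) thus tend to their values for the tone signal. A change of state coordinates makes $\mathbf H=\mathbf I$.

The table gives rounded values of (2.1.1). Its last row is the worst-case settling time in part (a) of the Corollary, in units of $m^2/\tilde\varepsilon$.

| $k^2$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\kappa$ | 0.23 | 0.68 | 1.17 | 1.81 | 3.02 |
| dB per state variable | 1.0 | 3.0 | 5.1 | 7.9 | 13.1 |
| $g(\kappa)$ | 0.20 | 0.48 | 0.68 | 0.83 | 0.95 |

The tones (2.3.1) fill one band, with density proportional to $\sqrt{(\beta^2-\xi^2)/(\alpha^2-\xi^2)}$. For small $\kappa$ they are almost equally spaced. As $\kappa$ grows, the band narrows and their distribution approaches the arcsine law.

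## CONCLUSION.

The rapid settling observed in [1] cannot be extended uniformly in the order of the signal. For large $m$ and $q$, the best possible guarantee at a fixed tolerance $\varepsilon$ is asymptotically $m^2g(m^{-1}\ln q)/|\ln(1-\varepsilon)|$ steps. Scalar signals consisting of $m$ tones of equal power attain it, so additional channels and driving noise do not increase the worst case to leading order. For fixed $m$ and finite $q$, Theorem 1 supplies an explicit bound; the exact worst case there is not determined here.
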